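# Probabilistic Reachable Sets for Saturated Systems: A Counterexample to the Effective-Rate Bound and a Short Proof for Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main result of Karam, Tacchi-Bénard and Fiacchini, which bounds the mean-square error of a quadratically contracting saturated system through an effective contraction rate. That result is stated for all i.i.d. zero-mean disturbances with known covariance, and a scalar example shows that it is false in this generality. Adding the assumption that the noise is Gaussian, or symmetric with fourth and sixth moments of at most Gaussian size, we prove it by one induction, with the original rate and threshold. Under the original assumptions alone, a second short argument gives different, valid reachable sets. Both results are applied to the original numerical example.

## I. Introduction

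Stochastic model predictive control commonly enforces chance constraints by tightening them with a probabilistic reachable set (PRS) of the prediction error [1]. When the noise is unbounded and the actuator saturates, the error dynamics are nonlinear, and sets computed for the linear closed loop may be invalid.

Contraction arguments provide a PRS in this setting [2], but for a saturated linear system they use only the open-loop rate. Building on polytopic models of saturation [3], [4], Karam, Tacchi-Bénard and Fiacchini [5] proposed an effective rate lying between the open-loop and closed-loop rates. The resulting bound, [5, Prop. 3], is presented as their main contribution, and it is restated for use in a control scheme in [6]. Their later work [7] exploits higher noise moments through numerically computed polynomial Lyapunov functions. Moments above the second have long been used to prove mean-square boundedness under bounded inputs [8], and rare large jumps are a known obstruction to moment bounds under a bounded drift [9]. Both ideas are used below.

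Our aim was a simpler proof of [5, Prop. 3] at full strength. **No such proof exists, because the proposition is false as stated.** Theorem 1 refutes it, together with the reachable sets derived from it. Proposition 1 shows that no bound on the mean-square error using the same data can improve on the open-loop one.

We then prove two replacements. Theorem 2 retains the conclusion of [5], with identical constants, for symmetric noise whose fourth and sixth moments are of at most Gaussian size. Theorem 3 retains the assumptions of [5] and changes the sets. Both rest on one elementary lemma, which also yields the convex inclusion [5, Thm. 2] in full. The proofs use no result of [5]. We are not aware of an earlier counterexample or correction.

### A. Notation

The nonnegative integers are denoted by $\mathbb N_0$. We write $B_{(i)}$ for the $i$-th column of $B$, $K_i$ for the $i$-th row of $K$, and $s_+=\max\{s,0\}$. For a fixed $P\succ0$, let $\|e\|=(e^\top Pe)^{1/2}$ and $\mathscr E(P,r)=\{e:\|e\|^2\le r\}$. The maximum norm is $\|\cdot\|_\infty$.

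## II. Preliminaries

This section fixes the setting and states the claim under examination.

### A. Definitions

Let $\varepsilon\in(0,1)$, and let $\{e_k\}_{k\in\mathbb N_0}$ be a process in $\mathbb R^n$.

**Definition 1.** Sets $\mathcal R_k$ are *PRS* of violation level $\varepsilon$ if $e_0=0$ implies $\Pr\{e_k\notin\mathcal R_k\}\le\varepsilon$ for every $k>0$.

**Definition 2** ([10])**.** A set $\mathcal R$ is a *probabilistic ultimate bound* (PUB) of violation level $\varepsilon$ if, for each $e_0\in\mathbb R^n$, we have $\Pr\{e_k\notin\mathcal R\}\le\varepsilon$ for all sufficiently large $k$.

### B. Problem Statement

The error between a saturated linear system and its nominal trajectory obeys
$$e_{k+1}=f(e_k,v_k)+w_k,\qquad f(e,v)=Ae+B\big(\varphi(Ke+v)-v\big),\tag{1}$$
where $\varphi:\mathbb R^m\to\mathbb R^m$ clips each coordinate to $[-1,1]$. The nominal input $v_k$ may depend on $w_0,\dots,w_{k-1}$. We put $q_k=\|e_k\|^2$ and take $e_0=0$ unless stated otherwise. The setting of [5] is as follows.

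**Assumption 1.** The $w_k$ are i.i.d. with mean zero and covariance $W$.

We write $\tau=\mathrm{Tr}(PW)=\mathbb E\|w_k\|^2$ and exclude the noiseless case $\tau=0$.

**Assumption 2.** There are rates $0\le\lambda_L<\lambda<1$ such that
$$A_J^\top PA_J\preceq\lambda P\quad\forall J\subseteq\{1,\dots,m\},\qquad (A+BK)^\top P(A+BK)\preceq\lambda_LP,$$
where $A_J=A+\sum_{i\in J}B_{(i)}K_i$.

**Assumption 3.** For some $r_L>0$, the ellipsoid $\mathscr E(P,r_L)$ lies in the region of linearity. That is, $\|Ke+v_k\|_\infty\le1$ for all $e\in\mathscr E(P,r_L)$ and all $k$.

In particular, $A$ is Schur and $\|v_k\|_\infty\le1$.

For $0<\sigma<(1-\lambda)r_L$, let $\mu(\sigma)$ be the solution in $(\lambda_L,\lambda)$ of
$$\mu=\lambda_L+\frac{\lambda-\lambda_L}{r_L}\,\frac{\sigma}{1-\mu}.\tag{2}$$
It exists and is unique, because the left side minus the right side is concave, negative at $\lambda_L$ and positive at $\lambda$. The effective rate of [5] is $\bar\lambda^*=\mu(\tau)$.

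**Claim** ([5, Prop. 3, Lemmas 3 and 4])**.** *Under Assumptions 1–3, if $\tau<(1-\lambda)r_L$ and $\mu=\mu(\tau)$, then*
$$\mathbb E[q_k]\le M_k:=\frac{1-\mu^k}{1-\mu}\,\tau\qquad\forall k\in\mathbb N_0.\tag{3}$$
*Moreover, at violation level $\varepsilon$, the sets $\mathscr E(P,M_k/\varepsilon)$ are PRS and $\mathscr E(P,M_\infty/\varepsilon)$ is a PUB, where $M_\infty=\tau/(1-\mu)$.*

Note that $M_k$ is increasing and that $M_{k+1}=\mu M_k+\tau$.

## III. Probabilistic Reachable Set Analysis

We first bound the saturated map, then refute the Claim, and finally prove its two replacements.

### A. Convex Bounds on the Saturated Dynamics

Part (a) below is the classical polytopic description of saturation [3], in incremental form. Part (b) applies it between a point and its radial projection onto $\mathscr E(P,r_L)$.

**Lemma 1.**

*(a) For all $e,e',v$, there is $G\in\mathrm{co}\{A_J\}$ with $f(e,v)-f(e',v)=G(e-e')$. Under Assumption 2, $f(\cdot,v)$ is therefore $\sqrt\lambda$-Lipschitz for $\|\cdot\|$.*

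*(b) Let Assumptions 2 and 3 hold, and put $t=\min\{1,\sqrt{r_L}/\|e\|\}$, with $t=1$ if $e=0$. Then*
$$\|f(e,v_k)\|\le\big(t\sqrt{\lambda_L}+(1-t)\sqrt\lambda\big)\|e\|.\tag{4}$$

*Proof.* Clipping is nondecreasing and 1-Lipschitz. Hence $\varphi(Ke+v)-\varphi(Ke'+v)=DK(e-e')$ for a diagonal matrix $D$ with entries in $[0,1]$. Such a $D$ is a convex combination of diagonal 0–1 matrices, so $G=A+BDK$ proves (a).

For (b), the point $te$ lies in $\mathscr E(P,r_L)$, so $f(te,v_k)=t(A+BK)e$. Apply (a) with $e'=te$ and use the triangle inequality. ∎

If $\|v\|_\infty\le1$, then $f(0,v)=0$, and (a) with $e'=0$ is exactly [5, Thm. 2].

### B. The Base Bound and a Counterexample

Since $w_k$ is centered and independent of $(e_k,v_k)$,
$$\mathbb E[q_{k+1}]=\mathbb E\|f(e_k,v_k)\|^2+\tau.\tag{5}$$
By Lemma 1, the right side is at most $\lambda\mathbb E[q_k]+\tau$. This recovers the base bound [5, Prop. 1]:
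$$\mathbb E[q_k]\le\frac{1-\lambda^k}{1-\lambda}\,\tau.\tag{6}$$
The claimed improvement of (6) does not hold.

**Theorem 1.** *There is a scalar system with symmetric noise that satisfies all hypotheses of the Claim and violates (3) at $k=2$. For this system and $\varepsilon=1/6000$, the claimed PRS and PUB are also invalid.*

*Proof.* Take $A=0.9$, $B=2.7$, $K=-1/3$, $P=1$ and $v_k=0$. Then
$$|f(e,0)|=0.9\,(|e|-3)_+,\qquad\lambda=0.81,\quad\lambda_L=0,\quad r_L=9.$$
With $p=10^{-4}$, let $w_k=\pm100$ with probability $p/2$ each, and $w_k=0$ otherwise. Then $\tau=1<1.71=(1-\lambda)r_L$, and (2) gives $\mu=0.1$. However, by (5),
$$\mathbb E[q_2]=p\,(87.3)^2+1>1.76>1.1=M_2.$$

For the sets, $\mathbb E|e_{k+1}|\le0.9\,\mathbb E|e_k|+0.01$ gives $\mathbb E|e_k|\le0.1$, so $\Pr\{|e_k|\le3\}\ge29/30$ for all $k$. If $|e_{k-2}|\le3$ and exactly one of $w_{k-2},w_{k-1}$ is nonzero, then $|e_k|\in\{87.3,100\}$. By independence,
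$$\Pr\{q_k>7600\}\ge\tfrac{29}{30}\cdot2p(1-p)>\tfrac1{6000}\qquad\forall k\ge2.$$
Since $M_k/\varepsilon\le M_\infty/\varepsilon<6667$, both containment guarantees fail at every $k\ge2$. ∎

**Remark 1.** The Claim is derived in [5] from its Proposition 2, which asserts that
$$\mathbb E[q_{k+1}]\le\Big(\lambda_L+\frac{\lambda-\lambda_L}{r_L}\mathbb E[q_k]\Big)\mathbb E[q_k]+\tau.\tag{7}$$
The passage from (7) to (3) is correct, and one induction step replaces its case analysis: if $\mathbb E[q_k]\le M_k\le\tau/(1-\mu)$, then (2) and (7) give $\mathbb E[q_{k+1}]\le\mu M_k+\tau=M_{k+1}$.

The error lies in (7). Its proof conditions on $\{q_k>r_L\}$ and then uses $\mathbb E[q_k]$ in place of $\mathbb E[q_k\mid q_k>r_L]$. In the example above, at $k=1$, these equal $1$ and $10^4$, and (7) would give $\mathbb E[q_2]\le1.09$.

The same mechanism is present in every system, because a bounded input has little effect on a very large jump.

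**Proposition 1.** *Fix system (1) with $v_k\equiv0$, a covariance $W$ and a time $k$. Over the noise laws satisfying Assumption 1,*
$$\sup\mathbb E[q_k]\ge\sum_{j=0}^{k-1}\mathrm{Tr}\big(PA^jW(A^j)^\top\big).\tag{8}$$
*Consequently, under Assumptions 1–3, (6) is the best bound on $\mathbb E[q_k]$ that depends only on $k,\lambda,\lambda_L,r_L$ and $\tau$.*

*Proof.* Let $w_i=p^{-1/2}\beta_i\xi_i$, where the $\beta_i\sim\mathrm{Bernoulli}(p)$ and $\xi_i\sim\mathcal N(0,W)$ are all independent. As the input is bounded, $e_k$ is within distance $C$ of $\sum_{i<k}A^{k-1-i}w_i$, for a constant $C$ independent of $p$. Restricting to the $k$ disjoint events on which exactly one of $\beta_0,\dots,\beta_{k-1}$ equals 1 gives
$$\mathbb E[q_k]\ge(1-p)^{k-1}\sum_{j=0}^{k-1}\mathbb E\big(\|A^j\xi_0\|-C\sqrt p\big)_+^2.$$
Letting $p\downarrow0$ proves (8) by monotone convergence.

Any admissible values of $\lambda,\lambda_L,r_L,\tau$ are realized by the scalar system with $P=1$, $W=\tau$, $A=\sqrt\lambda$, $K=-1/\sqrt{r_L}$ and $B=(\sqrt\lambda-\sqrt{\lambda_L})\sqrt{r_L}$. For it, the right sides of (6) and (8) coincide. ∎

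### C. Tightening under Moment Conditions

By Proposition 1, recovering (3) requires more information on the noise. The following suffices.

**Assumption 4.** The vectors $w_k$ and $-w_k$ have the same law, and $\sigma\ge\tau$ is such that
$$\mathbb E\|w_k\|^4\le3\sigma\tau,\qquad\mathbb E\|w_k\|^6\le15\sigma^2\tau.$$

Every symmetric law with a finite sixth moment satisfies this for some $\sigma$. Every centered Gaussian law satisfies it with $\sigma=\tau$. Indeed, $\|w_k\|^2/\tau$ is then distributed as a convex combination of squared standard normal variables, so by Jensen's inequality its second and third moments are at most 3 and 15.

**Theorem 2.** *Let Assumptions 1–4 hold with $\sigma<(1-\lambda)r_L$, and let $\mu=\mu(\sigma)$. Then (3) holds. At violation level $\varepsilon$, the sets $\mathscr E(P,M_k/\varepsilon)$ are PRS and $\mathscr E(P,M_\infty/\varepsilon)$ is a PUB.*

*In particular, the Claim holds unchanged whenever Assumption 4 holds with $\sigma=\tau$, and hence for Gaussian noise.*

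*Proof.* Fix $k$, and write $F_j=\mathbb E\|f(e_k,v_k)\|^{2j}$ and $\Delta_j=\lambda^j-\lambda_L^j$.

*Effect of the noise.* Expand the square and cube of $\|y+w\|^2=\|y\|^2+\|w\|^2+2y^\top Pw$, with $y=f(e_k,v_k)$ and $w=w_k$. The terms odd in $w$ have mean zero, and $(y^\top Pw)^2\le\|y\|^2\|w\|^2$. Hence
$$\begin{aligned}
\mathbb E[q_{k+1}^2]&\le F_2+6\tau F_1+\mathbb E\|w\|^4\\
&\le F_2+3\sigma(2F_1+\tau),\\
\mathbb E[q_{k+1}^3]&\le F_3+15\tau F_2+15F_1\mathbb E\|w\|^4+\mathbb E\|w\|^6\\
&\le F_3+15\sigma\big(F_2+\sigma(3F_1+\tau)\big).
\end{aligned}\tag{9}$$

*Effect of the saturation.* By (4) and convexity, $\|f(e_k,v_k)\|^{2j}\le(\lambda^j-t\Delta_j)q_k^j$. For $0\le c\le2/3$, we have
$$2t\ge3c-c^3q_k/r_L.$$
This is clear if $t=1$. Otherwise $q_k/r_L=t^{-2}$, and it is the AM–GM inequality for $t,\,t,\,c^3/t^2$. Thus, for $j=1,2$,
$$F_j\le\Big(\lambda^j-\frac{3c}2\Delta_j\Big)\mathbb E[q_k^j]+\frac{c^3\Delta_j}{2r_L}\,\mathbb E[q_k^{j+1}],\tag{10}$$
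and both coefficients are nonnegative.

*Induction.* We show that
$$\mathbb E[q_k]\le M_k,\qquad\mathbb E[q_k^2]\le Y_k:=\frac{27}4\,\frac{\sigma M_k}{1-\mu},\qquad\mathbb E[q_k^3]\le5r_LY_k.\tag{11}$$
This is trivial at $k=0$. Assume it at $k$. Use (10) with $(j,c)=(1,\frac23)$ together with (2). Then use (10) with $(j,c)=(2,\frac49)$, for which $5c^2\le1$. Bounding $F_3$ by Lemma 1, we obtain
$$\begin{aligned}
F_1&\le\lambda_LM_k+\frac{4\Delta_1}{27r_L}Y_k=\mu M_k,\\
F_2&\le\Big(\lambda^2-\frac{3c-5c^3}2\Delta_2\Big)Y_k\le\Big(\lambda^2-\frac49\Delta_2\Big)Y_k\le\frac{5\lambda^2+4\mu^2}9\,Y_k,\\
F_3&\le5\lambda^3r_LY_k.
\end{aligned}\tag{12}$$
By (5), $\mathbb E[q_{k+1}]=F_1+\tau\le M_{k+1}$. Put $Y=Y_{k+1}\ge Y_k$. Since also $F_1\le\mu M_{k+1}$ and $\sigma M_{k+1}=\frac4{27}(1-\mu)Y$,
$$\sigma(2F_1+\tau)\le\tfrac4{27}(1-\mu^2)Y,\qquad\sigma(3F_1+\tau)\le\tfrac4{27}(1-\mu)(1+2\mu)Y.$$
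Substituting these bounds and (12) into (9) gives
$$\begin{aligned}
\mathbb E[q_{k+1}^2]&\le\frac{5\lambda^2+4}9\,Y\le Y,\\
\mathbb E[q_{k+1}^3]&\le5\lambda^3r_LY+5\sigma\,\frac{15\lambda^2+4(1+\mu+\mu^2)}9\,Y\\
&\le5\big(\lambda^3r_L+\sigma(1+\lambda+\lambda^2)\big)Y\le5r_LY.
\end{aligned}$$
The last line uses $\mu\le\lambda$, $3\lambda^2\le1+\lambda+\lambda^2$ and $\sigma\le(1-\lambda)r_L$. This proves (11), and hence (3).

*The sets.* Markov's inequality gives the PRS. For the PUB, note that the induction gave $\mathbb E[q_k^2]\le\theta Y_k$ with $\theta=(5\lambda^2+4)/9<1$. Using this in the first line of (12),
$$\sup_k\mathbb E[q_k]\le\big(\lambda_L+\theta(\mu-\lambda_L)\big)M_\infty+\tau<M_\infty.$$
By Lemma 1(a), a trajectory from any $e_0$ is within $\lambda^{k/2}\|e_0\|$ of the trajectory from $0$ driven by the same $v_k$ and $w_k$. By Minkowski's inequality, it therefore satisfies $\mathbb E\|e_k\|^2\le M_\infty$ for all large $k$, and Markov's inequality applies again. ∎

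### D. Tightening from the Covariance Alone

Proposition 1 limits bounds on the mean, but it leaves room for smaller sets. Rare jumps can dominate $\mathbb E[q_k]$ while contributing little probability, so we truncate the quadratic before taking expectations. The argument is in the tradition of Chebyshev inequalities with varying thresholds [11] and of finite-time stochastic Lyapunov bounds [12].

Let $d=(\sqrt\lambda-\sqrt{\lambda_L})\sqrt{r_L}$. Given a radius $b_0>0$, define
$$b_{j+1}=\min\Big\{\frac{b_j}{\sqrt{\lambda_L}},\ \frac{b_j+d}{\sqrt\lambda}\Big\},\tag{13}$$
where the first entry is $+\infty$ if $\lambda_L=0$.

**Theorem 3.** *Under Assumptions 1–3, for every $e_0\in\mathbb R^n$, $b_0>0$ and $k\in\mathbb N_0$,*
$$\Pr\{\|e_k\|>b_0\}\le\frac{\|e_0\|^2}{b_k^2}+\tau\sum_{j=0}^{k-1}\frac1{b_j^2}.\tag{14}$$
*Choosing $b_0$ for each $k$ so that $\tau\sum_{j<k}b_j^{-2}\le\varepsilon$ therefore gives PRS $\mathscr E(P,b_0^2)$ of violation level $\varepsilon$. If $\tau\sum_{j\ge0}b_j^{-2}<\varepsilon$, then $\mathscr E(P,b_0^2)$ is a PUB of that level.*

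*Proof.* Inequality (4) reads $\|f(e,v_i)\|\le g(\|e\|)$, where
$$g(s)=\max\{\sqrt{\lambda_L}\,s,\ \sqrt\lambda\,s-d\}.$$
The function $g$ is convex, with $g(0)=0$ and $g(b_{j+1})=b_j$. Hence $g(s)/b_j\le s/b_{j+1}$ for $0\le s\le b_{j+1}$. The functions $\psi_j(e)=\min\{1,\|e\|^2/b_j^2\}$ thus satisfy $\psi_j(f(e,v_i))\le\psi_{j+1}(e)$ for all $e$. By Jensen's inequality, applied conditionally on $(e_i,v_i)$,
$$\mathbb E[\psi_j(e_{i+1})]\le\mathbb E\min\Big\{1,\frac{\|f(e_i,v_i)\|^2+\tau}{b_j^2}\Big\}\le\mathbb E[\psi_{j+1}(e_i)]+\frac\tau{b_j^2}.$$
Applying this $k$ times, starting from $\Pr\{\|e_k\|>b_0\}\le\mathbb E[\psi_0(e_k)]$, gives (14). The PUB statement follows because $b_j\ge\lambda^{-j/2}b_0\to\infty$. ∎

**Remark 2.** Theorem 3 needs no threshold on $r_L$. Since $b_j\ge\lambda^{-j/2}b_0$, its smallest PRS is never larger than the one obtained from (6) and Markov's inequality. If $e_0=0$ and $b_0^2\le\lambda_L^{k-1}r_L$, then $b_j=\lambda_L^{-j/2}b_0$ for $j<k$, and (14) is the Markov bound at the unsaturated rate $\lambda_L$.

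## IV. Numerical Example

We apply the results to the system of [5, Sec. IV], which has saturation level 10, $v_k=0$, $W=I$ and
$$A=\begin{bmatrix}0.89&0.1\\0.1&0.89\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=-\begin{bmatrix}0.282&0.8415\end{bmatrix},\quad P=\begin{bmatrix}3.54&0.67\\0.67&3.51\end{bmatrix}.$$
Replacing $(B,K)$ by $(10B,K/10)$ puts it in the form (1), with $\tau=7.05$. We take as given the rounded values reported there: $\lambda=0.9802$, $\lambda_L=0.7684$, $r_L=485.47$ and $\bar\lambda^*=0.7826$. At $\varepsilon=0.2$, the base PUB has scaling about 1777.

*Gaussian noise.* This is the case simulated in [5]. Since $\tau/(1-\lambda)\approx356<r_L$, Theorem 2 justifies the reported PUB, of scaling about 162.

*Other noise with the same covariance.* The eigenvalues of $A$ are $0.99$ and $0.79$, and the right side of (8) equals
$$\sum_{j<k}\big(4.195\cdot0.99^{2j}+2.855\cdot0.79^{2j}\big).$$
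At $k=2$ this is about $12.94$, while $M_2\approx12.57$. Its limit is about $218$, while $M_\infty\approx32.4$. Thus (3) fails on this system too, for suitable noise satisfying Assumption 1.

*A set valid for every such noise.* Taking $b_0=15$ in (13) gives $b_1>17.1$, $b_2>19.5$ and $b_3-b_2>2.7$. The increments of (13) are nondecreasing. Also, $\sum_{i\ge0}(b+ih)^{-2}\le1/(h(b-h/2))$ for $b>h/2>0$, by convexity. Therefore
$$\tau\sum_{j\ge0}b_j^{-2}\le7.05\Big(\frac1{15^2}+\frac1{17.1^2}+\frac1{2.7\cdot18.15}\Big)<0.2.$$
By Theorem 3, $\mathscr E(P,225)$ is a PUB for every i.i.d. zero-mean noise with covariance $I$. Its area is about 87% smaller than that of the base set, against 91% for the Gaussian set.

## V. Conclusion

The effective-rate bound of [5] cannot be proved from the mean and covariance of the noise alone. It holds with its original constants for symmetric noise whose fourth and sixth moments are of at most Gaussian size, and one induction on three moments proves it. When only the mean and covariance are known, a truncated quadratic gives valid reachable sets that still benefit from the feedback. Constraint tightenings based on the effective rate, such as that of [6], can use Theorem 2 when its noise assumption and threshold hold, and the sets of Theorem 3 otherwise.
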